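# Markets and correlation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart and Mas-Colell (2015) associated a trading game with an exchange economy. They showed that, when utilities are concave and quasilinear with bounded marginal rates of substitution, the expected outcomes of its correlated equilibria are exactly the Walrasian outcomes. We give a short proof under the same assumptions. It uses one supergradient and Jensen's inequality, and covers Hannan equilibria as well. When individually rational trades are bounded, the same argument shows that average play under deterministic regret-matching approaches the Walrasian outcomes, in a version of the game with compact action sets and finite payoffs.

*JEL classification:* C7, D5

*Keywords:* Quasilinear economies; Walrasian equilibrium; Correlated equilibrium; Hannan set; Regret-matching

## 1. Introduction

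In this paper we return to the trading game of Hart and Mas-Colell (2015; henceforth HM), in which one agent, the market-maker, quotes prices and fills the orders of all the others. Their main equivalence result (HM, Theorem 16) concerns concave quasilinear economies with bounded marginal rates of substitution. It says that correlated, mixed Nash, and pure Nash equilibria all yield, in expectation, precisely the Walrasian outcomes.

The original proof, the only one we know of, has four parts. The game is transformed into a "socially concave" game in the sense of Even-Dar et al. (2009). A general theorem on such games shows that the expected action profile is a pure Nash equilibrium. Pure Nash equilibria are shown to be Walrasian, by an intermediate-value argument for a correspondence of supporting prices. Finally, the expected payments are identified.

Section 2 sets up the model, and Section 3 gives a proof that dispenses with the first three parts. We show directly that *every agent weakly prefers his expected bundle to anything he can afford at the expected prices*. A feasible allocation with this property is Walrasian. For an ordinary trader the property is Jensen's inequality. For the market-maker it comes from a single deviation, which is to quote his own marginal valuation at his expected trade.

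In Section 4 we turn to dynamics, assuming that individually rational trades are bounded and working with compact action sets and finite payoffs. The inequality of Section 3, with the regret as an error term, gives the convergence of average play. Under strict concavity and differentiability, and with inertia in the absence of regret, actual play converges too. No result of HM is assumed anywhere in the paper.

## 2. The economy and the game

There are $n\ge2$ agents and $d+1\ge 2$ goods, the last of which is the *numeraire*. A net trade is $x=(y,z)\in\mathbb R^d\times\mathbb R$, and its utility to agent $i$ is $u^i(x)=v^i(y)+z$. Fix $K\ge1$, and let

$$Q:=\{q\in\mathbb R^d_{++}: 1/K\le q_\ell\le K \text{ and } 1/K\le q_\ell/q_{\ell'}\le K \text{ for all }\ell,\ell'\},$$

which is a convex polytope. The assumptions are those of HM (Section 7). For every $i$:

- $v^i:\mathbb R^d\to\mathbb R$ is concave.
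- Every supergradient of $v^i$ belongs to $Q$.

Here $q$ is a *supergradient* of $v^i$ at $y$ if $y$ maximizes $v^i(w)-q\cdot w$ over $w\in\mathbb R^d$, i.e., if $y$ is a *demand* of $i$ at the prices $q$. A finite concave function on $\mathbb R^d$ has a supergradient at every point (Rockafellar, 1970, Theorem 23.4). Since $Q$ is bounded, each $v^i$ is Lipschitz.

An *outcome* is a list $(x^1,\dots,x^n;p)$ with $\sum_i x^i=0$ and $p=(q,1)$. It is *Walrasian* if, for every $i$, we have $x^i=(y^i,-q\cdot y^i)$ with $y^i$ a demand of $i$ at $q$. The set of these outcomes is WEO.

In the game $\mathcal G$, each *trader* $i\ne n$ picks $y^i\in\mathbb R^d$, and the *market-maker* $n$ picks $q\in Q$. The profile $a=(y^1,\dots,y^{n-1},q)$ yields the outcome

$$y^n:=-\sum_{i\ne n}y^i,\qquad x^i:=(y^i,-q\cdot y^i)\ \text{ for all } i,\qquad p:=(q,1).\tag{1}$$

With $\pi(q):=\sup_{w\in\mathbb R^d}\{v^n(w)-q\cdot w\}$, which may be $+\infty$, the payoffs are

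$$g^i(a):=v^i(y^i)-q\cdot y^i\quad(i\neq n),\qquad g^n(a):=v^n(y^n)-q\cdot y^n-\pi(q).$$

Thus $g^n\le0$, with equality exactly when $y^n$ is a demand of $n$ at $q$.

Random variables are written in bold. The *outcome* of a random profile $\mathbf a$ is the expectation of (1); for it to be defined, the $\mathbf y^i$ are taken to be integrable.¹ The profile $\mathbf a$ is a *Hannan equilibrium*, or coarse correlated equilibrium (Hannan, 1957; Moulin and Vial, 1978), if

$$\mathbb E[g^i(\mathbf a)]\ \ge\ \mathbb E[g^i(c,\mathbf a^{-i})]\tag{2}$$

for every agent $i$ and every action $c$ of $i$. It is a *correlated equilibrium* (Aumann, 1974) if (2) holds conditionally on a signal that determines $i$'s action. It is a *mixed Nash equilibrium* if (2) holds and the actions are independent, and a *pure Nash equilibrium* if (2) holds and they are constant. The corresponding sets of outcomes satisfy, as in any game,

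$$\mathrm{PNEO}\subset\mathrm{NEO}\subset\mathrm{CEO}\subset\mathrm{HEO}.$$

¹ Every term in the payoffs is then integrable, except possibly $\pi(\mathbf q)$. That term is at least $v^n(0)$, so its expectation exists in $(-\infty,+\infty]$.

## 3. Correlated equilibria and Walrasian outcomes

The following is Theorem 16 of HM, together with the extension to Hannan equilibria that they state in a remark.

**Theorem 1.** *In every quasilinear economy satisfying the assumptions of Section 2,*

$$\mathrm{HEO}=\mathrm{CEO}=\mathrm{NEO}=\mathrm{PNEO}=\mathrm{WEO}.$$

**Proof.** At a Walrasian outcome $q$ is a supergradient, and so $q\in Q$. Each trader gets his demand, and the market-maker gets his highest possible payoff, $0$. Hence $\mathrm{WEO}\subset\mathrm{PNEO}$, and it remains to show that $\mathrm{HEO}\subset\mathrm{WEO}$.

Take a Hannan equilibrium, and put $\bar y^i:=\mathbb E[\mathbf y^i]$, $\bar q:=\mathbb E[\mathbf q]$, and $\tau^i:=\mathbb E[\mathbf q\cdot\mathbf y^i]$. The expected bundle of $i$ is $(\bar y^i,-\tau^i)$. We claim that

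$$v^i(\bar y^i)-\tau^i\ \ge\ v^i(w)-\bar q\cdot w\qquad\text{for all } i \text{ and all } w\in\mathbb R^d.\tag{3}$$

For $i\ne n$, this is (2) with $c=w$, combined with $v^i(\bar y^i)\ge\mathbb E[v^i(\mathbf y^i)]$.

For $i=n$, use (2) with $c\in Q$ a supergradient of $v^n$ at $\bar y^n$. The term $\mathbb E[v^n(\mathbf y^n)]$ cancels, leaving

$$\tau^n+\mathbb E[\pi(\mathbf q)]\ \le\ c\cdot\bar y^n+\pi(c)\ =\ v^n(\bar y^n).\tag{4}$$

Since $\pi(\mathbf q)\ge v^n(w)-\mathbf q\cdot w$, we get (3).

Now $w=\bar y^i$ in (3) gives $\tau^i\le\bar q\cdot\bar y^i$. Both sides sum to $0$ over $i$, because $\sum_i\mathbf y^i=0$, and so $\tau^i=\bar q\cdot\bar y^i$ for every $i$. Therefore the expected bundle of $i$ is $(\bar y^i,-\bar q\cdot\bar y^i)$, and by (3) $\bar y^i$ is a demand at $\bar q$. The outcome is Walrasian. □

**Remarks.** *(a)* The summation in the last paragraph is due to HM, who use it to identify the expected payments. The case $i\ne n$ of (3) is essentially the argument they give for sunspot equilibria (HM, Proposition 18), where all the agents choose trades. What we add is (4). It shows that the market-maker, who chooses prices, satisfies the same inequality as everybody else. The summation then proves the whole theorem, and not only the part about payments.

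*(b)* Averaging no-regret inequalities by means of Jensen's inequality is a standard technique; see Even-Dar et al. (2009) and, for Cournot markets, Harks and von Falkenhausen (2013). The equality in (4) is the equality case of Fenchel's inequality. It plays a similar role in the zero-sum "Fenchel game" of convex optimization (Wang et al., 2021).

*(c)* HM also prove $\mathrm{PNEO}=\mathrm{WEO}$ without quasilinearity (their Theorem 1). We neither use nor reprove that more general statement.

The uniqueness of correlated equilibrium in the strict case (cf. HM, Proposition 19 and footnote 44) can be read off the proof.

**Corollary 2.** *Assume in addition that $v^1,\dots,v^{n-1}$ are strictly concave and $v^n$ is differentiable. Then every Hannan equilibrium is almost surely constant, and there is at most one Walrasian outcome.*

**Proof.** For $i\ne n$, inequality (2) with $c=\bar y^i$, together with $\tau^i=\bar q\cdot\bar y^i$, gives $\mathbb E[v^i(\mathbf y^i)]\ge v^i(\bar y^i)$. By strict concavity $\mathbf y^i=\bar y^i$ a.s., and hence also $\mathbf y^n=\bar y^n$ a.s. Then (4) reads $\mathbb E[\mathbf q\cdot\bar y^n+\pi(\mathbf q)]\le v^n(\bar y^n)$. The integrand is at least $v^n(\bar y^n)$, with equality only at $\mathbf q=\nabla v^n(\bar y^n)$, so $\mathbf q$ is constant a.s. Finally, a fair lottery between two distinct pure Nash equilibria would be a nonconstant Hannan equilibrium. □

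The cancellation in (4) matters, because the market-maker's payoff need not be $0$ in equilibrium.

**Example 3.** *A mixed Nash equilibrium in which the market-maker never gets his demand.*

Let $n=2$, $d=1$, $K=2$, $v^1(y)=y$, and $v^2(y)=y-|y|/2$. Agent 1 orders $1$ or $-1$ with equal probabilities, and agent 2 quotes $q=1$. Agent 1 is indifferent among all orders. A quote $c$ gives agent 2 the expected payoff $-1/2-\pi(c)$, and $\pi(c)\ge0=\pi(1)$. This is therefore a Nash equilibrium. Yet $g^2=-1/2$ in both realizations, whereas $g^2=0$ at the expected profile.² □

² Thus equation (13) of HM, $g^i(\mathbb E[\mathbf a])=\mathbb E[g^i(\mathbf a)]$, can fail for $i=n$. Their Theorem 9 yields it for the transformed payoff $g^n-v^n(y^n)$. With this change and the convexity of $\pi$, their argument goes through.

## 4. Regret-matching dynamics

Let $B:=[-b,b]^d$. An allocation is *individually rational* if $\sum_ix^i=0$ and $u^i(x^i)\ge u^i(0)$ for all $i$. As in HM, the dynamics require a bound on such allocations:

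**(B)** In every individually rational allocation, the non-numeraire trade $y^i$ of each agent lies in the interior of $B$.

The game $\mathcal G_b$ is obtained from $\mathcal G$ by restricting the traders' orders to $B$. For the regrets to be defined the payoffs must be finite, so in $\mathcal G_b$ we take the supremum in $\pi$ over a fixed convex set $W\supset(n-1)B$ that makes $\pi$ finite on $Q$. One may keep $W=\mathbb R^d$ if the original payoffs are finite, and any bounded $W$ will do in all cases (cf. HM, footnote 4).

The function $\pi$ is convex and lower semicontinuous. It lies between $v^n(0)$ and its largest value at a vertex of $Q$. The payoffs of $\mathcal G_b$ are therefore bounded, upper semicontinuous, and concave in the player's own action. Also $g^n\le0$ still holds, since $y^n\in W$.

Let $A^i$ be the action set of $i$, and let $a_1,a_2,\dots$ be the profiles played. Put

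$$D^i_T(c):=\frac1T\sum_{t=1}^T\big[g^i(c,a_t^{-i})-g^i(a_t)\big],\qquad R^i_T:=[D^i_T]_+,\qquad r^i_T:=\sup_{c\in A^i}R^i_T(c).$$

Fix a probability measure $\nu^i$ on $A^i$ that is equivalent to Lebesgue measure on $A^i$ (in its own dimension). The *deterministic unconditional regret-matching* (DURM) strategy of HM plays

$$a^i_{T+1}:=\frac{\int c\,R^i_T(c)\,d\nu^i(c)}{\int R^i_T(c)\,d\nu^i(c)}\tag{5}$$

whenever the denominator is positive, and arbitrarily otherwise. DURM *with inertia* repeats the previous action when the denominator vanishes.

We first show that the regrets vanish.

**Lemma 4.** *In any game, let $A^i$ be a compact convex set of dimension $k$, and let $g^i$ be concave in $i$'s action, with values in an interval of length $L$. If $i$ plays DURM then $r^i_T\to0$, whatever the others do. If $\nu^i$ is uniform then $r^i_T\le4L\,T^{-1/(k+2)}$.*

**Proof.** Drop the index $i$, and put $h(c):=g(c,a_{T+1}^{-i})-g(a_{T+1})$. Then $(T+1)R_{T+1}\le|TR_T+h|$ and $|h|\le L$. Moreover $\int R_Th\,d\nu\le0$, by (5) and Jensen's inequality, or trivially if $R_T=0$ a.e. Squaring and integrating shows that $T^2\int R_T^2\,d\nu$ grows by at most $L^2$ per period. Hence

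$$\int R_T^2\,d\nu\le L^2/T.$$

Suppose that $D_T(c)=r>0$. Put $\lambda:=r/(4L)$ and $S:=(1-\lambda)c+\lambda A^i\subset A^i$. Since $D_T$ is concave and $|D_T|\le L$, on $S$ we have $D_T\ge(1-\lambda)r-\lambda L\ge r/2$. Therefore

$$r^2\,\nu(S)\le4L^2/T.$$

The set $S$ has a fraction $\lambda^k$ of the volume of $A^i$. For uniform $\nu$ this gives the stated bound. In general, Lebesgue measure is absolutely continuous with respect to $\nu$, so $r\ge\varepsilon$ keeps $\nu(S)$ above a positive constant that does not depend on $c$ or $T$. This is impossible for large $T$. □

**Remark.** The first paragraph of the proof is the argument of HM (Proposition 11), which goes back to Blackwell (1956) and Hart and Mas-Colell (2000). The second borrows the device of shrinking the action set toward one point from Blum and Kalai (1999); see also Krichene (2015). It replaces the appeal to the Arzelà–Ascoli theorem in HM (Theorem 12), and makes their equicontinuity assumption unnecessary.

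The next result contains Proposition 20 of HM.

**Theorem 5.** *Assume (B) in addition to the assumptions of Section 2. If $r^i_T\to0$ for all $i$ in the repeated play of $\mathcal G_b$ (in particular, if all agents play DURM), then the time-average of the outcomes converges to the set* WEO. *The time-average $\bar a_T$ of the action profiles converges to the set of pure Nash equilibria of $\mathcal G_b$, whose outcomes are exactly the Walrasian ones.*

**Proof.** Let $\mathbf a$ be a random profile equal to $a_t$, with $t$ uniform on $\{1,\dots,T\}$. Define $\bar y^i_T$, $\bar q_T$, and $\tau^i_T$ as in Section 3. Inequality (2) holds with $r^i_T$ added to its left-hand side. The equality in (4) remains valid, since $\bar y^n_T\in W$. The derivation of (3) thus gives

$$v^i(\bar y^i_T)-\tau^i_T+r^i_T\ \ge\ v^i(w)-\bar q_T\cdot w,$$

for all $w\in B$ when $i\ne n$, and for all $w\in W$ when $i=n$.

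All these sequences are bounded, and any joint limit point $((\bar y^i,\tau^i)_i,\bar q)$ satisfies (3) for these $w$. Taking $w=\bar y^i$ and summing gives $\tau^i=\bar q\cdot\bar y^i$, as before. Taking $w=0$ shows that the limit allocation is individually rational, so $\bar y^i$ is interior to $B$ by (B). Thus $\bar y^i$ is a local, and hence global, maximizer of the concave function $v^i(w)-\bar q\cdot w$. Every limit point is therefore Walrasian.

A Walrasian outcome is individually rational, so its trades lie in $B$. It then comes from a pure Nash equilibrium of $\mathcal G_b$, as in the proof of Theorem 1. Conversely, repeating a pure Nash equilibrium of $\mathcal G_b$ forever produces no regret, so its outcome is Walrasian by what we have just shown. □

We come finally to actual play. The following corresponds to Proposition 21 of HM. We state the inertia requirement explicitly; it is assumed in their Proposition 14, from which they derive the result.

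**Proposition 6.** *Assume (B) and the hypotheses of Corollary 2. If all agents play DURM with inertia in $\mathcal G_b$, then the outcome at time $t$ converges to the unique Walrasian outcome.*

**Proof.** By Theorem 5 and Corollary 2 there is exactly one Walrasian outcome, and $\bar a_T$ converges to its action profile $\hat a$. Moreover, $\hat a^i$ is the only best reply to $\hat a^{-i}$. For a trader this follows from strict concavity. For the market-maker, a best reply $q$ gives payoff $0$, so the interior point $\hat y^n$ maximizes $v^n(w)-q\cdot w$ on $W$. This forces $q=\nabla v^n(\hat y^n)$.

Fix $i$, and call $T$ *active* if (5) applies. At an active $T$, the action $a^i_{T+1}$ is an average of actions with $D^i_T>0$. Hence $D^i_T(a^i_{T+1})\ge0$ by concavity, whereas $D^i_T(\hat a^i)\le r^i_T$. The difference between the payoffs of two actions of $i$ is affine in $a^{-i}$, and so

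$$g^i(\hat a^i,\bar a_T^{-i})-g^i(a^i_{T+1},\bar a_T^{-i})=D^i_T(\hat a^i)-D^i_T(a^i_{T+1})\le r^i_T.$$

Now $r^i_T\to0$, the function $g^i$ is upper semicontinuous, and $g^i(\hat a^i,\cdot)$ is continuous. Every limit point of $a^i_{T+1}$ along active periods is therefore a best reply to $\hat a^{-i}$, and so equals $\hat a^i$.

We conclude as in HM (Proposition 14). If there are infinitely many active periods, inertia gives $a^i_t\to\hat a^i$. If not, $a^i_t$ is eventually constant, and the constant must be $\lim_T\bar a^i_T=\hat a^i$. The outcomes converge because (1) is continuous. □

## References

Aumann, R.J., 1974. Subjectivity and correlation in randomized strategies. J. Math. Econ. 1, 67–96.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pac. J. Math. 6, 1–8.

Blum, A., Kalai, A., 1999. Universal portfolios with and without transaction costs. Mach. Learn. 35, 193–205.

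Even-Dar, E., Mansour, Y., Nadav, U., 2009. On the convergence of regret minimization dynamics in concave games. In: Proceedings of the 41st Annual ACM Symposium on Theory of Computing, pp. 523–532.

Hannan, J., 1957. Approximation to Bayes risk in repeated play. In: Dresher, M., Tucker, A.W., Wolfe, P. (Eds.), Contributions to the Theory of Games, vol. III. Princeton University Press, pp. 97–139.

Harks, T., von Falkenhausen, P., 2013. Robust quantitative comparative statics for a multimarket paradox. arXiv:1307.5617.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

Hart, S., Mas-Colell, A., 2015. Markets, correlation, and regret-matching. Games Econ. Behav. 93, 42–58.

Krichene, W., 2015. Dual averaging on compactly-supported distributions and application to no-regret learning on a continuum. arXiv:1504.07720.

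Moulin, H., Vial, J.P., 1978. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. Int. J. Game Theory 7, 201–221.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Wang, J.-K., Abernethy, J., Levy, K.Y., 2021. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv:2111.11309.
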